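# Single-Category Diversification by One Swap per Step

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We revisit the theorem of Agrawal, Gollapudi, Halverson, and Ieong that their greedy diversification algorithm, IA-SELECT, chooses an optimal set from its candidate pool when each document belongs to exactly one category. Earlier proofs first reduce to solutions that use the best documents of each category, and then compare allocations across categories. We replace both stages by a single swap, justified by multiplying two inequalities. The proof is self-contained and needs no sorting and no submodularity lemma. It covers all tie-breaking rules and all quality values in $[0,1]$ without separate treatment of degenerate cases.

**Categories and Subject Descriptors**

H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**General Terms**

Algorithms, Theory

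**Keywords**

Result diversification, greedy algorithm, exchange argument

## 1. INTRODUCTION

A user who types **Mercury** may want the planet, the metal, or the singer. A search engine that cannot tell which must divide a short list of results among these meanings. Agrawal *et al* [1] model the meanings as categories and ask for the $k$ documents most likely to include one that satisfies the user. They show that this problem is NP-hard. Their main theorem states that the greedy algorithm IA-SELECT nevertheless solves it exactly when every document has one category.

We give a simpler proof of that theorem. Take any competing set of $k$ documents and insert the greedy picks into it in order. To make room for a pick, remove a document that the algorithm has not yet selected, *from the category of the pick if possible*. The contribution of either document is its current greedy score times a factor that depends only on its category. The pick has at least as high a score because the algorithm is greedy. It has at least as high a factor because of the removal rule. The competitor therefore turns into the greedy solution without ever losing value.

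The theorem is due to [1], and the practice of exchanging greedy picks into a competitor is classical. Our contribution is to observe that this removal rule and factorization suffice, with no prior description of either the optimal or the greedy solution.

## 2. RELATED WORK

The proof of Agrawal *et al* [1] first improves a competitor so that it uses the best documents of each category, and notes that the greedy solution has this form. It then compares the numbers of documents per category, chooses particular documents from an overrepresented and an underrepresented category, and swaps them repeatedly. A separately proved submodularity lemma is used to justify the swaps.

The closest recent work is that of Liu, Chen, and Yan [9, Section 4]. They prove that greedy ranking is exact for single-category documents under all nonincreasing nonnegative position discounts and all tie-breaks. Constant discounts give the theorem of [1]. Their proof sorts each category, shows that some optimum takes a prefix of each sorted list, assigns "virtual scores" that are shown to be nonincreasing along the lists, and merges the lists. A further argument identifies greedy with this merge while gains are positive, and deals with zero gains separately. This structure also gives them a faster algorithm, which our proof does not.

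Merging lists of decreasing gains is the marginal analysis of Fox [6]. Related arguments occur in the theory of searching for a hidden object, as in Chew [3] and Kadane [7], where boxes play the role of categories and looks play the role of documents.

Table 1 compares the proofs. For [9], we list only the steps that remain necessary with constant discounts.

**Table 1: Steps used to prove single-category optimality**

| Step | [1] | [9] | This paper |
|---|---|---|---|
| Reduce the competitor to the best documents of each category | Yes | Yes | No |
| Establish the corresponding form for the greedy solution | Yes | Yes | No |
| Prove a separate diminishing-returns claim | Submodularity | Monotone virtual scores | No |
| Compare the solutions | Swaps between categories | Merge of sorted lists | At most one swap per pick |

The outer induction in our proof is the one familiar from greedy algorithms on matroids [5]. Szeszlér [11, Section 6] formulates it for nonlinear objectives on greedoids. In any application, the work lies in finding a valid exchange.

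Dress and Terhalle [4] obtain greedy optimality from an additive exchange condition, which Lehmann [8] relates to gross substitutes. For three elements it requires

$$f(\{x\})+f(\{y,z\})\le\max\bigl(f(\{y\})+f(\{x,z\}),\ f(\{z\})+f(\{x,y\})\bigr).$$

The present objective need not satisfy it. With one category and qualities $1,\frac12,\frac12$ for $x,y,z$, the two sides are $\frac74$ and $\frac32$. Our exchange is instead multiplicative, and uses the fact that the incoming document is a greedy pick.

## 3. RESULT DIVERSIFICATION PROBLEM

We recall the model and algorithm of [1], state the guarantees, and trace the swaps on an example. The proofs are in the Appendix.

### 3.1 Preliminaries

The query is fixed, so we omit it from the notation. There is a finite set of categories with a probability distribution $P(c)$, and an arbitrary finite pool $R$ of candidate documents. A document $d$ belongs to a set $C(d)$ of categories. Its quality $V(d|c)\in[0,1]$ is the probability that it satisfies a user whose intent is $c$. As in [1], a document can satisfy only its own categories: $V(d|c)=0$ for $c\notin C(d)$.

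We write $S+d$ for $S\cup\{d\}$ and $S-d$ for $S\setminus\{d\}$. An empty product equals $1$.

### 3.2 Problem Formulation

For $S\subseteq R$, the probability that the user has intent $c$ and is satisfied by no document of $S$ is modeled as

$$U(c|S)=P(c)\prod_{d\in S}\bigl(1-V(d|c)\bigr).\tag{1}$$

DIVERSIFY($k$): Given $1\le k\le|R|$, choose $S\subseteq R$ of size $k$ to maximize

$$f(S)=1-\sum_c U(c|S).\tag{2}$$

This is the objective written $P(S|q)$ in [1].

### 3.3 The Greedy Algorithm

Adding a document $x\notin S$ lowers $U(c|S)$ by $U(c|S)V(x|c)$. Its marginal utility is therefore

$$g(x|S):=f(S+x)-f(S)=\sum_{c\in C(x)}U(c|S)\,V(x|c)\ \ge 0.\tag{3}$$

The implementation in [1] maintains the quantities (1) and scores documents by the sum in (3). It is thus the following procedure.

**Algorithm 1** IA-SELECT [1]

1. Set $S=\emptyset$.
2. While $|S|<k$, add to $S$ any $d\in R\setminus S$ that maximizes $g(d|S)$.
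3. Return $S$, in order of selection.

### 3.4 Analysis of IA-SELECT

**THEOREM 1** ([1]). *Suppose $|C(d)|=1$ for every $d\in R$. However ties are broken, IA-SELECT returns a set that maximizes $f$ among the $k$-element subsets of $R$.*

For $i\le k$, the first $i$ picks form a valid run with budget $i$. This gives the following.

**COROLLARY 1** ([1]). *Suppose $|C(d)|=1$ for every $d\in R$. For each $1\le i\le k$, the first $i$ picks of IA-SELECT solve DIVERSIFY($i$).*

For documents with several categories, [1] obtains an approximation guarantee by citing Nemhauser, Wolsey, and Fisher [10]. We include the standard argument so that both guarantees are proved here, and claim no simplification of it.

**PROPOSITION 1** ([1, 10]). *For arbitrary category sets, the output $S$ of IA-SELECT satisfies $f(S)\ge(1-1/e)f(T)$ for every $k$-element set $T\subseteq R$.*

### 3.5 Illustrative Description of the Proof

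Let $k=2$ and $P(c_1)=P(c_2)=0.5$, with the qualities in Table 2. The algorithm picks $d_1$ and then $d_4$.

**Table 2: Qualities in the example**

| Document | Category | Quality |
|---|---|---|
| $d_1$ | $c_1$ | 0.8 |
| $d_2$ | $c_1$ | 0.6 |
| $d_3$ | $c_1$ | 0.5 |
| $d_4$ | $c_2$ | 0.4 |

Start with the competitor $\{d_2,d_3\}$, of value $0.40$. Both members share the category of $d_1$, so either may be removed, even the better one. Removing $d_2$ gives $\{d_1,d_3\}$, of value $0.45$. This set has no document in the category of $d_4$, so we remove its only unselected member, $d_3$. The result is the greedy set $\{d_1,d_4\}$, of value $0.60$.

The removal rule matters. The competitor $\{d_2,d_4\}$ has value $0.50$. Replacing $d_4$ by $d_1$, contrary to the rule, would lower this to $0.46$.

## 4. PERFORMANCE METRICS

Theorem 1 also gives the rank-weighted form of greedy optimality proved in [9]. For a list of $k$ distinct documents of $R$, let $T_i$ be the set of its first $i$ entries, with $T_0=\emptyset$. Given discounts $w_1\ge\dots\ge w_k\ge0$, define its score as

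$$\sum_{i=1}^k w_i\bigl(f(T_i)-f(T_{i-1})\bigr).\tag{4}$$

The difference in parentheses is the probability that the user is first satisfied at rank $i$. Taking $w_i=1/i$ gives intent-aware expected reciprocal rank [2], with satisfaction probabilities $V$.

**COROLLARY 2** ([9]). *Suppose $|C(d)|=1$ for every $d\in R$. The list returned by IA-SELECT maximizes (4) for all discounts $w_1\ge\dots\ge w_k\ge0$.*

## 5. CONCLUSIONS

Single-category optimality of IA-SELECT follows from one swap rule and a comparison of two products. The single-category hypothesis is what allows the other documents of a competitor to rescale a marginal utility by one factor, determined by the category. When a document has several categories, the terms of (3) can be rescaled by different factors, and the order of the greedy scores need not survive.

## APPENDIX

## A. PROOFS FOR SECTION 3

**THEOREM 1.** *Suppose $|C(d)|=1$ for every $d\in R$. However ties are broken, IA-SELECT returns a set that maximizes $f$ among the $k$-element subsets of $R$.*

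PROOF. Write $c_x$ for the category of $x$, and let $T\subseteq R$ be any set of size $k$. As the algorithm runs, we modify $T$ so that it always contains the current set $S$, without changing its size or lowering its value. At the end $T=S$, which proves the theorem.

Initially $S=\emptyset\subseteq T$. Suppose $S\subseteq T$ and the next pick is $d$. If $d\in T$, no change is needed. Otherwise choose $y\in T\setminus S$, from category $c_d$ if possible; the set $T\setminus S$ is nonempty because $|S|<k$. Put

$$A=T-y,\qquad m(c)=\prod_{a\in A\setminus S}\bigl(1-V(a|c)\bigr)\in[0,1].$$

We have two inequalities:

- $g(d|S)\ge g(y|S)\ge0$, because $y$ was available when the algorithm picked $d$.
- $m(c_d)\ge m(c_y)\ge0$, because either $c_y=c_d$, or $T\setminus S$ has no document of category $c_d$ and so $m(c_d)=1$.

Since $S\subseteq A$, (1) gives $U(c|A)=m(c)\,U(c|S)$. The sum in (3) has one term, so $g(x|A)=m(c_x)\,g(x|S)$ for $x\notin A$. Multiplying the two inequalities therefore gives $g(d|A)\ge g(y|A)$, that is,

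$$f(A+d)\ \ge\ f(A+y)=f(T).$$

Replace $T$ by $A+d$, which has size $k$ and contains $S+d$. $\square$

**PROPOSITION 1.** *For arbitrary category sets, the output $S$ of IA-SELECT satisfies $f(S)\ge(1-1/e)f(T)$ for every $k$-element set $T\subseteq R$.*

PROOF. We follow [10]. Let $S_i$ be the set of the first $i$ picks. For $0\le i<k$, add the documents of $T\setminus S_i$ to $S_i$ one at a time. The quantities (1) never increase. So by (3), the addition of $x$ gains at most $g(x|S_i)$, which is at most $f(S_{i+1})-f(S_i)$ by the greedy choice. As all marginal utilities are nonnegative,

$$f(T)\le f(S_i\cup T)\le f(S_i)+k\bigl(f(S_{i+1})-f(S_i)\bigr).$$

Hence $f(T)-f(S_{i+1})\le(1-1/k)\bigl(f(T)-f(S_i)\bigr)$. Starting from $f(\emptyset)=0$, we get $f(T)-f(S_k)\le(1-1/k)^kf(T)\le f(T)/e$. $\square$

## B. PROOF FOR SECTION 4

**COROLLARY 2.** *Suppose $|C(d)|=1$ for every $d\in R$. The list returned by IA-SELECT maximizes (4) for all discounts $w_1\ge\dots\ge w_k\ge0$.*

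PROOF. Set $w_{k+1}=0$. Summation by parts, which [9] also uses for a linear programming bound, rewrites (4) as $\sum_{i=1}^k(w_i-w_{i+1})f(T_i)$. The coefficients are nonnegative, and by Corollary 1 the greedy list maximizes every $f(T_i)$ simultaneously. $\square$
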